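\documentclass[11pt,reqno]{amsart}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tod}{\xrightarrow{\,d\,}}
\newcommand{\toP}{\xrightarrow{\,\bP\,}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[The 20/60/20 normality test for Gaussian time series]{The 20/60/20 normality test for Gaussian time series: a necessary and sufficient condition for asymptotic normality}
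\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jelito and Pitera proved that their fat-tail statistic $N$, which compares tail and central conditional variances, is asymptotically standard normal for independent normal samples. We remove the independence assumption. For an arbitrary non-constant stationary Gaussian sequence, some deterministic rescaling of $N$ is asymptotically standard normal if and only if the kurtosis of the entries of the $n\times n$ correlation matrix tends to infinity. Whenever this happens, a single data-driven rescaling with no tuning parameter gives the same limit. The statistic $N$ itself is tight if and only if the correlations, after subtraction of their long-run average, have summable fourth powers. No mixing or regular variation is assumed.
\end{abstract}
\maketitle

\section{Introduction}

\cite{JP21} turned the 20-60-20 Rule of \cite{JawPit16} into a normality test. Their statistic $N$ compares the variances of the lowest and the highest fifth of a sample with the variance of the remaining observations. Their main theorem states that $N\tod\cN(0,1)$ when the observations are independent and identically normally distributed. However, the test is meant for time series, where a rejection could be caused by serial dependence as well as by fat tails.

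Here we determine all stationary Gaussian sequences for which the theorem survives, possibly after a change of scale. Let $r$ be the correlation function, and let $K_n$ be the kurtosis of the $n^2$ numbers $r(i-j)$, $1\le i,j\le n$. Theorem~\ref{th:main} says that
\[
N/b_n\tod\cN(0,1)\ \text{ for some constants } b_n>0\quad\Longleftrightarrow\quad K_n\to\infty .
\]
It also gives one estimator of $b_n$ that works in this entire range, and a sample version of the criterion. For independent data $K_n\sim n$, and we recover the original theorem. The criterion holds whenever $\sum_k r(k)^4<\infty$, and also in some cases where this series diverges. For fractional Gaussian noise it holds exactly when the Hurst index is at most $7/8$.

The conditional variance approach has been extended to stable laws \citep{PCW22} and to Gaussian dependence structures \citep{Woz24}, in both cases for independent samples. \cite{GWZ25} treat integrated quantiles under mixing conditions. For normality testing under weak dependence we refer to \cite{PV20}. The closest procedure is the skewness--kurtosis test of \cite{LV04} for short memory processes, from which we take the idea of summing powers of sample correlations over all lags. It is known that under long memory the estimation of location and scale may cancel the leading terms of a statistic; see \cite{BG91}, \cite{Ho02} and \cite{Kul09}, and see \cite{Bou10} for the Jarque--Bera test. Those results assume power-type decay of the dependence. For partial sums of functions of a Gaussian sequence, the classical sufficient condition is due to \cite{BM83}. For sums of Hermite polynomials, exact criteria come from the fourth moment theorem of \cite{NuaPec05}; see \cite{BBNP12} and \cite{NV16}. We are not aware of an earlier necessary and sufficient condition for $N$.

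Two difficulties separate $N$ from a partial sum. First, sample quantiles of a long memory sequence converge slowly \citep{DT89}, so the remainders in the linearisation of \cite{Sti73}, on which the original proof is based, need not be negligible. We replace it with a deterministic inequality for the standardised sample. Second, necessity requires a lower bound that holds for every correlation function. We obtain it from an inequality for Toeplitz matrices, which forces a negative bias in the leading part of $N$.

In Section~\ref{S:rule} we describe the influence function associated with the 20-60-20 Rule. Section~\ref{S:stat} defines the corrected statistic, and Section~\ref{S:power} shows that the resulting test is consistent. The main theorem is stated and proved in Section~\ref{S:asymptotic} and illustrated in Section~\ref{S:examples}. Section~\ref{S:conclude} contains final comments. The Hermite coefficients used throughout are computed in Appendix~\ref{A:coef}.

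\section{The 20-60-20 Rule and its influence function}\label{S:rule}

Let $Z$ be a standard normal variable with distribution function $\Phi$, density $\phi$ and quantile function $Q_0$. Let $z\approx0.8485$ be the positive solution of $z\Phi(-z)=\phi(z)(1-2\Phi(-z))$, and set
\[
q:=\Phi(-z)\approx0.19809,\qquad p:=1-2q,\qquad m:=\frac{\phi(z)}{q}=\frac zp\approx1.4052 .
\]
We split $(0,1)$ into $L:=(0,q]$, $M:=(q,1-q]$ and $R:=(1-q,1)$. For $Q\in L^2(0,1)$, let $\overline Q_A$ and $V_A(Q)$ be the mean and the variance of $Q$ under the uniform law on $A$, and define the continuous quadratic form
\[
\tau(Q):=V_L(Q)+V_R(Q)-2V_M(Q).
\]
The means of $Q_0$ on $L$, $M$, $R$ are $-m$, $0$, $m$. The 20-60-20 Rule \citep{JawPit16} states that its three variances coincide, so $\tau(Q_0)=0$.

The influence function of $\tau$ at the normal law will turn out to be
\[
\psi(x):=\frac{(|x|-z)_+^2-2qx^2}{pq}+4qm^2 .
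\]
Because $z=pm$, its derivative is the Lipschitz function
\begin{equation}\label{eq:psi'}
\psi'(x)=\begin{cases}2(x+m)/q,&x\le-z,\\ -4x/p,&|x|\le z,\\ 2(x-m)/q,&x\ge z.\end{cases}
\end{equation}

Let $H_k$ be the monic Hermite polynomials. We say that $g$ has \emph{rank at least $d$} if $\bE[g(Z)H_k(Z)]=0$ for $0\le k<d$. Put $a_k:=\bE[\psi(Z)H_k(Z)]$. By Appendix~\ref{A:coef}, the even function $\psi$ has rank at least $4$, and
\[
a_4=4m^2,\qquad \rho^2:=\bE[\psi(Z)^2]=\sum_{k\ge4}a_k^2/k!,
\]
where $\rho\approx1.7885$ is the normalising constant of \cite{JP21}. We define
\[
\Lambda(t):=\frac1{\rho^2}\sum_{k\ge4}\frac{a_k^2}{k!}\,t^k\quad\text{for }|t|\le1,\qquad \Lambda(t):=1\quad\text{for }|t|>1 .
\]
If $(Z,Z')$ is a standard normal pair with correlation $t$, then $\Lambda(t)$ is the correlation of $\psi(Z)$ and $\psi(Z')$. Only even powers occur, and $\sum_k ka_k^2/k!=\bE[\psi'(Z)^2]<\infty$. Hence
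\begin{equation}\label{eq:Lambda}
\frac{\min(t^4,1)}{C}\le\Lambda(t)\le\min(t^4,1),\qquad |\Lambda(s)-\Lambda(t)|\le C|s-t|(|s|+|t|)^3 .
\end{equation}
Here and below, $C$ is a positive constant that may change from line to line. It may depend on a fixed exponent, but not on $n$ or on the law of the data.

\section{Test statistic}\label{S:stat}

Consider a sample $X_1,\dots,X_n$, $n\ge11$, with mean $\overline X$ and variance $\hat\sigma^2>0$. Cut the ordered sample after positions $[nq]$ and $[n(1-q)]$, and let $\hat\sigma_L^2$, $\hat\sigma_M^2$, $\hat\sigma_R^2$ be the variances of the three blocks. In each variance the divisor is the number of terms. The statistic of \cite{JP21} is
\[
N:=\frac{\sqrt n}{\rho}\,T_n,\qquad\text{where}\quad T_n:=\frac{\hat\sigma_L^2+\hat\sigma_R^2-2\hat\sigma_M^2}{\hat\sigma^2}.
\]
Let $Q_n$ be the empirical quantile function of the values $(X_i-\overline X)/\hat\sigma$. It is monotone and $\int Q_n^2=1$, so $|Q_n|\le C$ on $[q/2,1-q/2]$. Moving the cut points by at most $1/n$ therefore gives the deterministic bounds
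\begin{equation}\label{eq:floor}
|T_n-\tau(Q_n)|\le C/n,\qquad |T_n|\le C .
\end{equation}

To account for dependence, we use the sample correlations
\[
\hat r(\pm k):=\frac1{(n-k)\hat\sigma^2}\sum_{i=1}^{n-k}(X_i-\overline X)(X_{i+k}-\overline X),\qquad 0\le k<n,
\]
and define the corrected statistic by
\begin{equation}\label{eq:Nstar}
N^*:=\frac{N}{\hat\varsigma_n},\qquad \hat\varsigma_n^2:=1+2\sum_{k=1}^{n-1}\Big(1-\frac kn\Big)\Lambda(\hat r(k)).
\end{equation}
All lags enter the sum, so no bandwidth has to be chosen. The test compares $N^*$ with standard normal quantiles.

\section{Power of the test}\label{S:power}

Dividing by $\hat\varsigma_n\ge1$ makes the statistic smaller. The test nevertheless detects fat or slim tails, as measured by $\tau$, however slowly the correlations decay.

\begin{proposition}
Let $(X_i)$ be stationary and ergodic, with finite positive variance, correlations $r(k)\to0$, and marginal quantile function $Q$. If $\tau(Q)>0$, then $N^*\to+\infty$ almost surely. If $\tau(Q)<0$, then $N^*\to-\infty$ almost surely.
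\end{proposition}

\begin{proof}
By the ergodic theorem, the empirical law converges weakly together with its second moment, so its quantile function converges to $Q$ in $L^2$. By \eqref{eq:floor}, $T_n\to\tau(Q)/\Var X_1$. It remains to show that $\hat\varsigma_n^2/n\to0$.

Let $\chi_n$ be the periodogram, normalised to a probability measure on the circle. Its Fourier coefficients are $\tilde r(k)=(1-|k|/n)\hat r(k)$ for $|k|<n$, and zero otherwise. Since $\Lambda(t)\le|t|$, the Cauchy--Schwarz inequality gives
\[
\Big(\frac{\hat\varsigma_n^2}{n}\Big)^2\le\frac2n\sum_{|k|<n}\tilde r(k)^2\le8\iint\Big|\frac1{2n}\sum_{j=1}^{2n}e^{\mathrm{i}j(\lambda-\lambda')}\Big|^2\chi_n(d\lambda)\chi_n(d\lambda').
\]
The integrand is at most one, and tends to zero uniformly outside any neighbourhood of the diagonal. By the ergodic theorem, $\chi_n$ converges weakly to the spectral measure, which has no atoms because $r(k)\to0$. Thus the integral tends to zero.
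\end{proof}

\section{Mathematical framework and asymptotic results}\label{S:asymptotic}

From now on, $(X_i)_{i\in\bZ}$ is a stationary Gaussian sequence with positive variance and correlation function $r$. We assume only that $r(1)<1$, which excludes constant sequences. All our statistics are location and scale invariant, so we take $X_i\sim\cN(0,1)$.

For an $n\times n$ matrix $B$, write $\|B\|_d:=(n^{-2}\sum_{i,j}|B_{ij}|^d)^{1/d}$. A function $f$ of the lag is identified with the matrix $(f(i-j))_{i,j\le n}$. Set
\[
\bar r_n:=\frac1{n^2}\sum_{i,j=1}^nr(i-j),\qquad u(k):=\frac{r(k)-\bar r_n}{1-\bar r_n},\qquad \nu_d:=\|u\|_d^d .
\]
Both $u$ and $\nu_d$ depend on $n$. The kurtosis of the entries of the correlation matrix, its sample version, and the scale that $\hat\varsigma_n$ estimates are given by
\[
K_n:=\frac{\nu_4}{\nu_2^2},\qquad \hat K_n:=\frac{\|\hat r\|_4^4}{\|\hat r\|_2^4},\qquad \varsigma_n^2:=\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)\Lambda(u(k)).
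\]

\begin{theorem}\label{th:main}
For every stationary Gaussian sequence with $r(1)<1$, the following conditions are equivalent:
\begin{enumerate}
\item[(i)] $K_n\to\infty$;
\item[(ii)] $N/b_n\tod\cN(0,1)$ for some constants $b_n>0$;
\item[(iii)] $\hat K_n\to\infty$ in probability.
\end{enumerate}
If they hold, then
\begin{equation}\label{eq:main}
N/\varsigma_n\tod\cN(0,1),\qquad \hat\varsigma_n/\varsigma_n\toP1,\qquad N^*\tod\cN(0,1).
\end{equation}
Moreover, {\rm(i)} implies \eqref{eq:main} also when the correlation function varies with $n$.
\end{theorem}

Let $\chi$ be the spectral measure of $r$, and let $\theta:=\chi(\{0\})=\lim_n\bar r_n<1$. An atom at zero corresponds to a common random shift of the observations, which does not affect $N$. Removing it gives the correlation function $r_\theta:=(r-\theta)/(1-\theta)$. For ergodic sequences $r_\theta=r$.

\begin{corollary}\label{cor:tight}
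If $\sum_{k\in\bZ}r_\theta(k)^4<\infty$, then $K_n\to\infty$, and $N$ converges in distribution to the centred normal law with variance
\[
\varsigma^2:=1+2\sum_{k\ge1}\Lambda(r_\theta(k)).
\]
Otherwise, $N$ is not tight along any subsequence. In particular, $N\tod\cN(0,1)$ if and only if $r(1)=r(2)=\cdots$.
\end{corollary}

The proofs rest on eight lemmas. In all of them except Lemma~\ref{lm:atom}, the function $r$ may vary with $n$, and limits may be taken along any subsequence. We work with the centred sample and its covariances,
\[
Y_i:=\frac{X_i-\overline X}{\sqrt{1-\bar r_n}},\qquad c_{ij}:=\bE[Y_iY_j]=u(i-j)-v_i-v_j,\qquad v_i:=\frac1n\sum_{j=1}^nu(i-j).
\]
Averages over $i\le n$ are written as $\av{g(Y)}:=n^{-1}\sum_ig(Y_i)$, and $\|v\|_d:=\av{|v|^d}^{1/d}$. We have $\av{Y}=\av{v}=0$, and $\|v\|_d\le\|u\|_d$ by Jensen's inequality. We also set
\[
s_i^2:=c_{ii}=1-2v_i,\qquad S^2:=\av{Y^2},\qquad \Delta:=S^2-1,\qquad \eps:=\nu_4^{1/8}.
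\]
Then $\nu_d\le\eps^{2d}$ for $d\le4$, and $1/n\le\eps^8$ because $u(0)=1$. Every centred Gaussian quadratic form $\xi$ satisfies $\bE\xi^4\le15(\bE\xi^2)^2$. In particular,
\begin{equation}\label{eq:Delta}
\bE\Delta=0,\qquad \bE\Delta^2=2\|c\|_2^2=2\nu_2-4\|v\|_2^2,\qquad \bE\Delta^4\le60\nu_2^2 .
\end{equation}

The first lemma collects consequences of stationarity. We write $c^{\circ d}$ for the matrix $(c_{ij}^d)$ and $\|\cdot\|_{\op}$ for the Euclidean operator norm.

\begin{lemma}\label{lm:toeplitz}
We have $|u(k)|\le15$ for $|k|<n$, and $\max_i|v_i|\le C\nu_2^{1/4}$. For every integer $d\ge2$,
\[
\|v\|_d\le C\nu_2^{1/2},\qquad \|c^{\circ d}\|_{\op}\le Cn\nu_d .
\]
\end{lemma}

\begin{proof}
Note that $\bE(Y_{i+k}-Y_i)^2=2(1-u(k))$ and $\sum_is_i^2=n$. Summing over $i\le n-k$ gives $2(n-k)(1-u(k))\le4n$, so $0\le1-u(k)\le4$ for $0\le k\le n/2$. Every lag $k<n$ is a sum of two such lags, and the triangle inequality in $L^2$ gives $0\le1-u(k)\le16$.

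For $\eta\in(0,1]$, separating the lags with $|k|>(1-\eta)n$ gives $|v_i|\le\nu_1/\eta+30\eta$. The choice $\eta=\min(1,\nu_2^{1/4})$ proves the bound on the maximum. Next, since $n^2\nu_2=\sum_{|k|<n}(n-|k|)u(k)^2$, the Cauchy--Schwarz inequality yields
\[
v_i^2\le\nu_2\sum_{j=1}^n\frac1{n-|i-j|}\le\nu_2\Big(2+\log\frac ni+\log\frac n{n+1-i}\Big).
\]
Every power of the logarithm is integrable on $(0,1)$, so $\|v\|_d\le C\nu_2^{1/2}$.

Finally, split the indices into two consecutive halves. The matrix $c^{\circ d}$ is positive semidefinite, so its operator norm is at most the sum of the norms of its two diagonal blocks. In each block $|i-j|\le n/2$ and $|c_{ij}|^d\le C(|u(i-j)|^d+|v_i|^d+|v_j|^d)$. Hence the norm of a block is at most
\[
C\sum_{|k|\le n/2}|u(k)|^d+Cn\|v\|_{2d}^d\le Cn\big(\nu_d+\nu_2^{d/2}\big)\le Cn\nu_d.\qedhere
\]
\end{proof}

Since $|u|\le15$, we have $\nu_4\le225\nu_2$ and $\nu_2\le225/K_n$. Thus $K_n\to\infty$ implies $\nu_2\to0$, which in turn implies $\eps\to0$ and $\max_i|s_i-1|\to0$. By \eqref{eq:Lambda}, $\varsigma_n^2=n\|\Lambda(u)\|_1$ lies between $n\nu_4/C$ and $n\nu_4$, where $\Lambda$ acts entrywise. By \eqref{eq:Lambda} and H\"older's inequality, any random or deterministic matrices $B$ satisfy
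\begin{equation}\label{eq:stab}
\|B-u\|_4=o_{\bP}(\eps^2)\quad\Longrightarrow\quad n\|\Lambda(B)\|_1/\varsigma_n^2\toP1 .
\end{equation}

The next inequality will determine the sign of the bias. For this purpose it matters that the constant is larger than $4$.

\begin{lemma}\label{lm:poincare}
We have $6\|v\|_2^2\le\nu_2$.
\end{lemma}

\begin{proof}
Since $v_{i+1}-v_i=(u(i)-u(n-i))/n$, the Cauchy--Schwarz inequality gives
\[
i(n-i)(v_{i+1}-v_i)^2\le\frac{(n-i)u(i)^2+i\,u(n-i)^2}{n}.
\]
Therefore $\mathcal E(v):=\sum_{i=1}^{n-1}i(n-i)(v_{i+1}-v_i)^2\le n\nu_2$. The quadratic form $\mathcal E$ corresponds to the symmetric operator
\[
(\mathcal Lf)_i=i(n-i)(f_i-f_{i+1})+(i-1)(n-i+1)(f_i-f_{i-1}),\qquad 1\le i\le n,
\]
which is the classical difference operator of the discrete Chebyshev polynomials. It maps $i^k$ to $k(k+1)i^k$ plus a polynomial of lower degree. Its eigenvalues are thus $k(k+1)$ for $0\le k<n$, and the eigenvectors for $0$ and $2$ span the affine functions. The vector $v$ is orthogonal to these, because $\av v=0$ and $v_i=v_{n+1-i}$. Hence $\mathcal E(v)\ge6\sum_iv_i^2$.
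\end{proof}

The variables $Y_i$ have unequal variances. The usual variance bound in terms of Hermite rank still holds for them. Let $\|g\|_*^2:=\int g(x)^2e^{-x^2/4}\,dx$.

\begin{lemma}\label{lm:rank}
Suppose that $1/2\le s_i^2\le2$ for all $i$. If $g$ has rank at least $d\ge1$, then $\bE\av{g(Y)}^2\le C\|g\|_*^2\,\nu_d$.
\end{lemma}

\begin{proof}
Write the covariance matrix of $(Y_i,Y_j)$ as $I+E$, and let $e:=\|E\|_{\op}$. Then $e\le|u(i-j)|+3|v_i|+3|v_j|$, so it suffices to prove
\[
|\bE[g(Y_i)g(Y_j)]|\le C\|g\|_*^2\,e^d .
\]
If $e>1/4$, this follows from the Cauchy--Schwarz inequality.

Otherwise, let $f_t(x,y)$ be the centred normal density with covariance $I+tE$, for $0\le t\le1$. The derivative $\partial_t^kf_t$ equals $f_t$ times a polynomial of degree at most $2k$, with coefficients bounded by $Ce^k$. If $k<d$, each monomial of this polynomial has degree less than $d$ in at least one variable. Hence the derivatives of orders $0,\dots,d-1$ of $t\mapsto\iint g(x)g(y)f_t(x,y)\,dx\,dy$ vanish at zero. The eigenvalues of $I+tE$ lie in $[3/4,5/4]$, so $|\partial_t^df_t|\le Ce^d\exp(-(x^2+y^2)/4)$. Taylor's formula and the Cauchy--Schwarz inequality give the claim.
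\end{proof}

We now linearise $\tau$. This step is deterministic.

\begin{lemma}\label{lm:linear}
Let $Q$ be non-decreasing with $\int_0^1Q^2=1$, and let $W:=\int_0^1|Q-Q_0|$. Then
\[
\Big|\tau(Q)-\int_0^1\psi(Q)\Big|\le CW^{3/2}.
\]
\end{lemma}

\begin{proof}
Let $D:=Q-Q_0$. Expanding the three variances and using \eqref{eq:psi'} and $\tau(Q_0)=0$, we obtain
\begin{equation}\label{eq:exact}
\tau(Q)=\int_0^1\Big(\psi'(Q_0)D+\tfrac12\psi''(Q_0)D^2\Big)-\overline D_L^{\,2}-\overline D_R^{\,2}+2\overline D_M^{\,2}.
\end{equation}
The last three terms are bounded by $CW^2$, and $W\le2$.

The function $\psi$ is quadratic on each of the three intervals determined by $\pm z$. Let $\delta(t)$ be the distance from $Q(t)$ to the interval that contains $Q_0(t)$. Since $\psi'$ is Lipschitz, the integrand in \eqref{eq:exact} differs from $\psi(Q)-\psi(Q_0)$ by at most $C\delta^2$. Clearly $\delta\le|D|$, and the monotonicity of $Q$ gives $\delta\le h:=\max(|D(q)|,|D(1-q)|)$. Thus $\int\delta^2\le hW$. As $\int\psi(Q_0)=0$, it remains to show that $h^2\le CW$.

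On $[q/2,1-q/2]$ we have $|Q|\le C$, and $Q_0$ is Lipschitz there. In particular $h\le C$. By the monotonicity of $Q$, we have $|D|\ge h/2$ on an interval of length $h/C$ adjacent to the point where $h$ is attained. This interval lies to the right of the point if $D$ is positive there, and to the left otherwise. Hence $W\ge h^2/C$.
\end{proof}

The following expansion is used in both directions of Theorem~\ref{th:main}.

\begin{lemma}\label{lm:expansion}
Suppose that $\nu_2\to0$, and let $P_n:=\av{\psi(Y)}-\frac{m^2}2\Delta^2$. Then
\[
T_n=P_n+o_{\bP}(\eps^4),\qquad \bE P_n^2=O(\eps^8),\qquad \bE P_n\le-\frac{m^2}3\nu_2+O(\eps^6).
\]
\end{lemma}

\begin{proof}
First, we apply Lemma~\ref{lm:linear} to $Q_n$, which is the empirical quantile function of the values $Y_i/S$. If $F_n$ is the empirical distribution function of the $Y_i$, then $W=S^{-1}\int|F_n(t)-\Phi(t/S)|\,dt$. The function
\[
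g_t(y):=\1_{\{y\le t\}}-\Phi(t)+\phi(t)y+\tfrac12t\phi(t)(y^2-1)
\]
has rank at least $3$, and $\int\|g_t\|_*\,dt<\infty$. Since $\av Y=0$,
\[
F_n(t)-\Phi(t/S)=\av{g_t(Y)}-\Big(\Phi(t/S)-\Phi(t)+\tfrac12t\phi(t)\Delta\Big).
\]
By Lemma~\ref{lm:rank}, the $L^1(dt)$ norm of the first term has expectation $O(\eps^3)$. By Taylor's formula, the norm of the second term is at most $C\Delta^2$ when $|\Delta|\le1/2$. By \eqref{eq:Delta}, $\Delta=O_{\bP}(\eps^2)$. Hence $W=O_{\bP}(\eps^3)$, and \eqref{eq:floor} gives
\begin{equation}\label{eq:G}
T_n=G(S)+O_{\bP}(\eps^{9/2}),\qquad\text{where}\quad G(s):=\av{\psi(Y/s)}.
\end{equation}

Second, we expand $G$ around $1$. Gaussian integration by parts gives $\bE[Z\psi'(Z)]=a_2=0$ and $\bE[Z\psi'(Z)H_2(Z)]=a_4+2a_2=a_4$. So the even function $y\psi'(y)-\frac{a_4}2H_2(y)$ has rank at least $4$, and Lemma~\ref{lm:rank} yields
\[
G'(1)=-\av{Y\psi'(Y)}=-\tfrac{a_4}2\Delta+O_{\bP}(\eps^4).
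\]
The function $G'$ is locally Lipschitz. Outside a finite set, $G''(s)=s^{-2}\av{\beta(Y/s)}$, where $\beta(y):=2y\psi'(y)+y^2\psi''(y)$. The function $\beta$ is continuous except at $\pm z$, and it satisfies $|\beta(y)|\le Cy^2$ and $\bE\beta(Z)=a_4$.

Every subsequence contains a further one along which $W\to0$ and $S\to1$ almost surely. Along it, $F_n$ converges weakly to $\Phi$ together with its second moment, so $\av{\beta(Y/t_n)}\to a_4$ for every sequence $t_n\to1$. Consequently $G''=a_4+o_{\bP}(1)$ uniformly between $1$ and $S$. Since $S-1=\Delta/2+O_{\bP}(\eps^4)$, Taylor's formula gives
\[
G(S)=G(1)-\tfrac{a_4}4\Delta^2+\tfrac{a_4}8\Delta^2+o_{\bP}(\eps^4)=P_n+o_{\bP}(\eps^4).
\]
With \eqref{eq:G}, this proves the first claim. The second follows from Lemma~\ref{lm:rank} and \eqref{eq:Delta}.

Finally, the function $t\mapsto\bE\psi(\sqrt t\,Z)$ is smooth on $(0,\infty)$. By the heat equation, its $j$th derivative at $1$ is $2^{-j}a_{2j}$. Since $s_i^2=1-2v_i$, we get $\bE\psi(Y_i)=2m^2v_i^2+O(|v_i|^3)$. Using \eqref{eq:Delta} and $\|v\|_3^3\le\eps^6$, we obtain
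\[
\bE P_n=-m^2\big(\nu_2-4\|v\|_2^2\big)+O(\eps^6).
\]
By Lemma~\ref{lm:poincare}, the expression in brackets is at least $\nu_2/3$.
\end{proof}

For the first term of $P_n$ we use the central limit theorem for Wiener chaos expansions \citep[Theorem~6.3.1]{NouPec12}, which reads as follows. Let $\xi_n=\sum_{k\ge1}I_k(f_{n,k})$, where $I_k$ is the multiple Wiener integral and the kernels are symmetric. Suppose that:
\begin{itemize}
\item $k!\|f_{n,k}\|^2\to\sigma_k^2$ for each $k$, and $\sum_k\sigma_k^2<\infty$;
\item $\sup_n\sum_{k>l}k!\|f_{n,k}\|^2\to0$ as $l\to\infty$;
\item the contractions satisfy $\|f_{n,k}\otimes_af_{n,k}\|\to0$ for all $1\le a<k$.
\end{itemize}
Then $\xi_n$ converges in distribution to the centred normal law with variance $\sum_k\sigma_k^2$.

\begin{lemma}\label{lm:clt}
If $K_n\to\infty$, then $\sqrt n\,\av{\psi(Y)}/(\rho\varsigma_n)\tod\cN(0,1)$.
\end{lemma}

\begin{proof}
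The assumption means that $\nu_2=o(\eps^4)$. Let $U_i:=Y_i/s_i$, and let $\gamma_{ij}:=c_{ij}/(s_is_j)$ be the correlations of these standard normal variables. For large $n$ we have $|\gamma_{ij}-u(i-j)|\le C(|v_i|+|v_j|)$. Lemma~\ref{lm:toeplitz} then gives, for fixed $d\ge2$,
\begin{equation}\label{eq:gamma}
\|\gamma-u\|_4\le C\nu_2^{1/2}=o(\eps^2),\qquad \|\gamma\|_d^d\le C\nu_d,\qquad \|\gamma^{\circ d}\|_{\op}\le Cn\nu_d .
\end{equation}

We first replace $Y$ by $U$. Since $\psi'$ is Lipschitz,
\[
\psi(Y_i)=\psi(U_i)+(s_i-1)U_i\psi'(U_i)+O(v_i^2U_i^2).
\]
The average of the last term is $O_{\bP}(\nu_2)$. The function $y\psi'(y)$ has rank at least $2$, so the average of the middle term has second moment at most
\[
\frac C{n^2}\sum_{i,j}|v_iv_j|\gamma_{ij}^2\le C\|v\|_2^2\|\gamma\|_4^2\le C\nu_2\eps^4=o(\eps^8).
\]
Both averages are $o_{\bP}(\eps^4)$, while $\varsigma_n/\sqrt n$ is of exact order $\eps^4$. It is therefore enough to consider $\xi_n:=\sqrt n\av{\psi(U)}/(\rho\varsigma_n)$. By \eqref{eq:stab} and \eqref{eq:gamma}, its variance $n\|\Lambda(\gamma)\|_1/\varsigma_n^2$ tends to $1$.

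Write $U_i=I_1(e_i)$ with unit vectors $e_i$. The non-zero kernels of $\xi_n$ are
\[
f_{n,k}=\frac{a_k}{k!\,\rho\sqrt n\,\varsigma_n}\sum_{i=1}^ne_i^{\otimes k},\qquad k=4,6,\dots
\]
As $|\gamma_{ij}|\le1$, we have $k!\|f_{n,k}\|^2\le Ca_k^2/k!$ with $C$ independent of $k$. This gives the second condition above. It also shows that every subsequence contains a further one along which the first condition holds with $\sum_k\sigma_k^2=1$.

For the contractions, let $a+b=k$. The trace below is symmetric in $a$ and $b$, so we may assume that $a\le b$. Then $b\ge2$, and
\[
\|f_{n,k}\otimes_af_{n,k}\|^2\le\frac{C\tr(\gamma^{\circ a}\gamma^{\circ b}\gamma^{\circ a}\gamma^{\circ b})}{n^4\nu_4^2}
\le\frac{Cn^2\|\gamma\|_{2a}^{2a}\,\|\gamma^{\circ b}\|_{\op}^2}{n^4\nu_4^2}\le\frac{C\nu_{2a}\nu_b^2}{\nu_4^2}.
\]
If $a\ge2$, then $\nu_{2a}\le C\nu_4$ and $\nu_b\le C\nu_2$. If $a=1$, then $b\ge3$ and $\nu_b^2\le C\nu_3^2\le C\nu_2\nu_4$. In both cases the right-hand side is at most $C/K_n$, which tends to zero.
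\end{proof}

Next, we control the sample correlations at all lags simultaneously. Let $\hat c:=S^2\hat r$, so that $\hat c(k)=(n-k)^{-1}\sum_{i\le n-k}Y_iY_{i+k}$ for $0\le k<n$.

\begin{lemma}\label{lm:acf}
We have
\[
\bE\|\hat c\|_2^2\le C\nu_2,\qquad \bE\|\hat c-u\|_4^4\le C\nu_4K_n^{-1/2},\qquad \bP\big(\|\hat c\|_2^2\ge\nu_2/25\big)\ge1/C .
\]
\end{lemma}

\begin{proof}
The matrix $u-\bE\hat c$ is obtained by averaging $(v_i+v_j)_{i,j}$ along diagonals. By Jensen's inequality and Lemmas~\ref{lm:toeplitz} and~\ref{lm:poincare},
\begin{equation}\label{eq:bias}
\|u-\bE\hat c\|_2^2\le2\|v\|_2^2\le\nu_2/3,\qquad \|u-\bE\hat c\|_4^4\le C\nu_2^2\le C\nu_2\nu_4^{1/2}.
\end{equation}
Fix $k\ge0$ and let $l:=n-k$. Then
\[
\Var\hat c(k)=\frac1{l^2}\sum_{i,j\le l}\big(c_{ij}c_{i+k,j+k}+c_{i,j+k}c_{i+k,j}\big).
\]
For index sets $I,J$ of size $l$ and $d\in\{2,4\}$, Lemma~\ref{lm:toeplitz} gives $\sum_{I\times J}c_{ij}^d\le l\|c^{\circ d}\|_{\op}\le Cln\nu_d$. By the Cauchy--Schwarz inequality,
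\[
\Var\hat c(k)\le C\min\big\{n\nu_2/l,\ (n\nu_4/l)^{1/2}\big\}.
\]
Since $\hat c(k)$ is a Gaussian quadratic form, its fourth central moment is at most $C(n/l)^{3/2}\nu_2\nu_4^{1/2}$. The lags $\pm k$ occupy at most $2l$ entries of the matrix. Summing over $l$, we get
\[
\bE\|\hat c-\bE\hat c\|_2^2\le C\nu_2,\qquad \bE\|\hat c-\bE\hat c\|_4^4\le C\nu_2\nu_4^{1/2}=C\nu_4K_n^{-1/2}.
\]
With \eqref{eq:bias}, this proves the first two claims. Also, $\bE\|\hat c\|_2\ge\|\bE\hat c\|_2\ge(1-3^{-1/2})\nu_2^{1/2}>\frac25\nu_2^{1/2}$. The third claim now follows from the first and the Paley--Zygmund inequality.
\end{proof}

The last lemma deals with sequences that have a sinusoidal component, to which Lemma~\ref{lm:expansion} does not apply.

\begin{lemma}\label{lm:atom}
Let $r$ be fixed, and suppose that $\chi$ has an atom at some $\lambda\in(0,\pi]$. Then $\liminf_n\bP(T_n\le-\eta)>0$ for some $\eta>0$.
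\end{lemma}

\begin{proof}
We can write $X_j=X_j'+A\cos(\lambda j+\Theta)$, where $X'$, $A$ and $\Theta$ are independent, $\bE(X_j')^2\le1$, and $A>0$ has unbounded support. The phase $\Theta$ is uniform on $[0,2\pi)$ if $\lambda<\pi$, and on $\{0,\pi\}$ if $\lambda=\pi$. Given $\Theta$, the empirical law of the angles $\lambda j+\Theta$ converges to the uniform law on $d\ge2$ equally spaced points of the circle, or on the whole circle ($d=\infty$). Let $Q_\Theta$ be the quantile function of the cosine under this law. It is not constant, and we claim that $\tau(Q_\Theta)<0$.

If $d\le5$, every value of $Q_\Theta$ has mass at least $1/5>q$. Then $V_L=V_R=0$, and $V_M>0$ because both extreme values are taken on parts of $M$ of positive length.

If $d\ge6$, every closed arc of length $2\pi(q+1/6)$ has mass at least $q$. Since $\cos(\pi(q+1/6))>0.4$, the values of $Q_\Theta$ lie in $[0.4,1]$ on $R$ and in $[-1,-0.4]$ on $L$. Thus $V_L,V_R\le0.09$. From $\int Q_\Theta=0$ and $\int Q_\Theta^2=1/2$ we get
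\[
V_M\ge\frac{1/2-2q}{p}-\Big(\frac{0.6\,q}{p}\Big)^2>0.12 ,
\]
which proves the claim.

Choose $\eta>0$ with $\bP(\tau(Q_\Theta)<-8\eta)>0$, and let $\tilde Q_n$ be the empirical quantile function of the values $X_j/A$. Sorting does not increase Euclidean distances, so almost surely
\[
\|\tilde Q_n-Q_\Theta\|_{L^2}\le A^{-1}\av{(X')^2}^{1/2}+o(1).
\]
For a large constant $A_0$, consider the event on which $\tau(Q_\Theta)<-8\eta$, $A\ge A_0$ and $\av{(X')^2}\le2$. By independence and Markov's inequality, its probability is bounded away from zero. The form $\tau$ is uniformly continuous on bounded sets. Hence on this event, outside a set of vanishing probability, $\tau(\tilde Q_n)\le-4\eta$ and $\int\tilde Q_n^2\le2$. By \eqref{eq:floor}, $T_n\le-2\eta+C/n$ there.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Assume (i), with $r$ allowed to vary with $n$. Then $\nu_2\to0$, and $\Delta^2=O_{\bP}(\nu_2)=o_{\bP}(\eps^4)$. Lemmas~\ref{lm:expansion} and~\ref{lm:clt} give $N/\varsigma_n\tod\cN(0,1)$, and hence (ii). By Lemma~\ref{lm:acf}, $\|\hat c-u\|_4=o_{\bP}(\eps^2)$. Since $S\toP1$, the same holds for $\hat r$ in place of $\hat c$. As $\hat\varsigma_n^2=n\|\Lambda(\hat r)\|_1$, the rest of \eqref{eq:main} follows from \eqref{eq:stab} and Slutsky's theorem. Moreover, $\hat K_n=\|\hat c\|_4^4/\|\hat c\|_2^4$, where $\|\hat c\|_4^4/\nu_4\toP1$ and $\|\hat c\|_2^2=O_{\bP}(\nu_2)$. This proves (iii).

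Now let $r$ be fixed and suppose that (i) fails. We pass to a subsequence along which $K_n\le K<\infty$. By Lemma~\ref{lm:acf}, $\|\hat c\|_4^4=O_{\bP}(\nu_2^2)$, while $\|\hat c\|_2^2\ge\nu_2/25$ with probability bounded away from zero. Thus (iii) fails.

To disprove (ii), we show that along a further subsequence
\begin{equation}\label{eq:xi}
T_n/\eps^4\tod\xi,\qquad \bP(\xi<0)>0,
\end{equation}
where $\xi$ is either bounded or has a negative mean. Replacing $r$ by $r_\theta$ changes neither $u$ nor the law of $(Y_i)$, so we may assume that $\theta=0$. By Wiener's lemma, $\nu_2\to\sum_\lambda\chi(\{\lambda\})^2$.

If $\chi$ has an atom, then $\eps$ is bounded away from zero and infinity. By \eqref{eq:floor} and Lemma~\ref{lm:atom}, we get \eqref{eq:xi} with a bounded $\xi$. If $\chi$ has no atoms, then Lemma~\ref{lm:expansion} applies. The variables $P_n/\eps^4$ are bounded in $L^2$, so they are tight and uniformly integrable. Any subsequential limit $\xi$ is also a limit of $T_n/\eps^4$. Since $\nu_2/\eps^4=K_n^{-1/2}$, it satisfies
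\[
\bE\xi\le-\frac{m^2}{3\sqrt K}<0 .
\]

Suppose that (ii) holds, and write $N/b_n=t_nT_n/\eps^4$ with constants $t_n>0$. We may assume that $t_n\to t\in[0,\infty]$. By \eqref{eq:xi}, the tightness of $N/b_n$ excludes $t=\infty$. Hence $t\xi$ is standard normal, which is impossible in both cases.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
Again we may assume that $\theta=0$. Suppose that $\sum_kr(k)^4<\infty$. For every $l$,
\[
\|r\|_2^2\le\frac{2l+1}n+\Big(\frac2n\sum_{|k|>l}r(k)^4\Big)^{1/2},
\]
so $\bar r_n\le\|r\|_2=o(n^{-1/4})$. Hence $\nu_2=o(n^{-1/2})$, and $K_n\to\infty$ because $\nu_4\ge1/n$. Also $\|r-u\|_4=O(\bar r_n)=o(\eps^2)$. By \eqref{eq:stab}, $\varsigma_n^2\sim n\|\Lambda(r)\|_1\to\varsigma^2$, and \eqref{eq:main} gives the limit of $N$.

If $\sum_kr(k)^4=\infty$, then $n\nu_4\to\infty$ by Fatou's lemma. Tightness of $N$ along a subsequence would imply $T_n/\eps^4=\rho N/\sqrt{n\nu_4}\toP0$ along it. On a further subsequence, $K_n$ either tends to infinity or is bounded. The first case contradicts \eqref{eq:main}, and the second contradicts \eqref{eq:xi}. The last assertion holds because $\Lambda(t)>0$ for $t\ne0$.
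\end{proof}

\begin{remark}
Since $r$ may vary with $n$, the approximation is uniform. For every $\eta>0$ there is $K$ such that $\sup_x|\bP(N^*\le x)-\Phi(x)|\le\eta$ for all $n$ and $r$ with $K_n\ge K$. Indeed, $K_n\le225/\nu_2\le225n$, so a sequence of counterexamples would have $n\to\infty$ and would contradict \eqref{eq:main}.
\end{remark}

\section{Examples: autoregression and long memory}\label{S:examples}

For the Gaussian autoregression with $r(k)=\varphi^{|k|}$ and $|\varphi|<1$, Corollary~\ref{cor:tight} gives
\[
\varsigma^2=\frac1{\rho^2}\sum_{k\ge4}\frac{a_k^2}{k!}\cdot\frac{1+\varphi^k}{1-\varphi^k}.
\]
For $\varphi=0.9$ this is about $4.5$. The uncorrected right-sided test at level $5\%$ then has asymptotic size about $22\%$, while the test based on $N^*$ has asymptotic size $5\%$. If $\varphi=\varphi_n\uparrow1$ and $n(1-\varphi_n)\to\infty$, then $\bar r_n$, $\nu_2$ and $\nu_4$ are all of exact order $1/(n(1-\varphi_n))$. Thus $K_n\to\infty$, and the corrected test remains valid this close to a unit root.

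Next, let $r(k)=k^{-\alpha}\ell(k)$ for large $k$, where $\alpha>0$ and $\ell$ is slowly varying.
\begin{itemize}
\item If $\alpha>1/4$, then $\sum_kr(k)^4<\infty$, and $N$ has a normal limit.
\item If $\alpha=1/4$, Karamata's theorem gives $\bar r_n=O(r(n))$, $\nu_2=O(r(n)^2)$ and $nr(n)^4=o\big(\sum_{k\le n/2}r(k)^4\big)$. Hence $K_n\to\infty$ and $N^*\tod\cN(0,1)$, although $N$ need not be tight.
\item If $\alpha<1/4$, then $\nu_2/r(n)^2$ and $\nu_4/r(n)^4$ converge to the second and fourth central moments of $|s-t|^{-\alpha}$ on the unit square. Hence $K_n$ is bounded, and no deterministic rescaling of $N$ is asymptotically standard normal.
\end{itemize}
Fractional Gaussian noise with Hurst index $H>1/2$ has $\alpha=2-2H$, and for $H\le1/2$ its correlations are summable. The criterion therefore holds if and only if $H\le7/8$.

\section{Concluding remarks}\label{S:conclude}

For stationary Gaussian data, the kurtosis $K_n$ decides whether serial dependence can be handled by rescaling $N$. If $K_n\to\infty$, dependence only inflates the asymptotic variance, and \eqref{eq:Nstar} removes this effect. If $K_n$ stays bounded for an ergodic sequence, a negative bias of the same order as the statistic itself appears, so the sample tends to look slim-tailed.

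Like the original theorem, Theorem~\ref{th:main} concerns $N$ without additive centring. It does not settle when a recentred statistic is asymptotically normal, and it gives no rate of convergence. We have not studied the finite-sample accuracy of $N^*$.

\appendix
\section{Closed-form formula for the Hermite coefficients}\label{A:coef}

We have $\bE(|Z|-z)_+^2=2q(1+z^2-zm)=2q-4pq^2m^2$, so $a_0=0$. The odd coefficients vanish by symmetry. Almost everywhere,
\[
\psi''(x)=\frac2{pq}\big(\1_{\{|x|>z\}}-2q\big),
\]
and Gaussian integration by parts gives $a_k=\bE[\psi''(Z)H_{k-2}(Z)]$ for $k\ge2$. Thus $a_2=0$. Since $\int_z^\infty H_j\phi=\phi(z)H_{j-1}(z)$ for $j\ge1$, we obtain
\[
a_k=\frac{4m}{p}H_{k-3}(z),\qquad k=4,6,8,\dots
\]
In particular, $a_4=4m^2$.

In the proof of their main theorem, \cite{JP21} define $\rho^2$ as the variance of $Y_1^L/q+Y_1^R/q-2Y_1^M/p$, in their notation and for $X_1\sim\cN(0,1)$. This variable is a centred continuous function of $X_1$ with derivative \eqref{eq:psi'}, so it equals $\psi(X_1)$. The two definitions of $\rho$ therefore agree. Numerically,
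\[
\Lambda(t)\approx0.813\,t^4+0.141\,t^6+0.033\,t^8+\cdots,\qquad|t|\le1 .
\]

\end{document}
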